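# Nearly Tight Bounds for Maximizing the MST Spacing under Exact Minimum Size Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum spanning tree spacing measures how well separated a clustering is, by the cost of the cheapest tree that connects its groups. Laber and Murtinho studied its maximization when $n$ points must be split into $k$ groups of at least $L$ points each. They gave an $O(\log k)$-approximation whose groups may have only about $L/2$ points, and they asked whether a constant approximation exists.

We show that, when the size constraint must be respected, the best achievable factor is $(\log n)^{1\pm o(1)}$. We give a randomized polynomial-time algorithm that never violates the constraint and has factor $O(\log n\,(\log\log n)^4)$. Conversely, even for points on a line, no constant factor is possible unless $P=NP$, and no factor $(\log n)^{1-\epsilon}$ is possible unless $NP$ has randomized quasi-polynomial-time algorithms.

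We also show that the problem remains APX-hard if groups of size $\beta L$ are accepted, for every fixed $\beta>2/3$.

## 1 Introduction

A clustering is usually judged by the cohesion of its groups and by the separation between them. Many applications also require that no group be too small. For standard cohesion criteria, this requirement can be met exactly while keeping a constant approximation [1, 19].

Less is known for separation criteria. Laber and Murtinho [18] studied two of them: the minimum spacing (Min-Sp) and the minimum spanning tree spacing (MST-Sp). Single-linkage maximizes both, but it tends to create tiny groups. For Min-Sp with at least $L$ points per group, they essentially settled the problem. The optimal value can be matched using groups of size $(1-\epsilon)L$, while no polynomial factor is possible with groups of size $L$ unless $P=NP$.

For MST-Sp they left a wide gap. Their algorithm loses a factor $\Theta(\log k)$ and, when $n=kL$, guarantees only about $L/2$ points per group. Their lower bound for the exact constraint tends to $1$ as $k$ grows. They singled out the existence of a constant approximation as their main open question.

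**Our Results.** We determine the approximability of MST-Sp under the exact constraint, up to lower-order factors.

| Smallest group | Approximation factor | Reference |
|---|---|---|
| at least about $L/2$ | $O(\log k)$ | [18] |
| at least $L$ | $O(\min\{\log n(\log\log n)^4,\ \log k\log L\})$ | Theorem 4.6 |
| at least $L$ | no constant, unless $P=NP$ | Theorem 4.7(i) |
| at least $L$ | no $(\log n)^{1-\epsilon}$ or $(\log k)^{O(1)}$, unless $NP\subseteq BPTIME(2^{\mathrm{polylog}})$ | Theorem 4.7(ii) |
| at least $\lfloor\beta L\rfloor$, $\beta>2/3$ | no approximation scheme, unless $P=NP$ | Theorem 4.8 |

To our knowledge, Theorem 4.6 is the first nontrivial approximation for MST-Sp that respects the constraint. Theorem 4.7 answers the question of [18] in the negative for the exact constraint. It also shows that their $O(\log k)$ factor cannot be obtained without some violation of the sizes.

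The algorithm reduces the task to packing many disjoint sets of integers whose sums are close to multiples of $L$. A random coloring, analyzed by a rank argument, loses a factor $O(\log L)$ for this problem. When the optimal packing has many sets, say $q$, we round a linear program and lose only about $\log n/\log q$. This gain of $\log q$ is what brings the final factor from $\log^2 n$ down to almost $\log n$.

**Related Work.** The closest work is [18]. We reuse its idea of returning the best solution found for a single distance scale and bounding the loss by a harmonic sum. The later papers [10, 17] analyze the cohesion and separability of linkage methods, without size constraints.

Our packing problem resembles bin covering, which has an asymptotic approximation scheme [16]. The difference is that the bins must afterwards be split into $k$ feasible groups, and this limits their total size modulo $L$.

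Several of our tools come from earlier work.

- The rank bound in Lemma 4.1 is the one known for the Sperner capacity of directed cycles [2, 5, 6]; see also [15].
- Exchanging subsets with equal sums is a classical device, used for instance in [11].
- Lemma 4.4 uses spread families, as in [4], and adapts the container construction of Campos and Samotij [7, Theorem B].
- Our main lower bound uses the graph of [12], sparsified as in [20]. We overlay several sparsifications, one for each possible size of a set in the packing.

**Potential Applications.** An exact bound matters when $L$ is an anonymity requirement [1]. It also matters when all groups must have the same size, which is the case $n=kL$. The selection of diverse subsets with $L$ elements from each group, proposed in [18], is another example.

## 2 Preliminaries

Let $\mathcal X$ be a set of $n$ points with a symmetric non-negative distance function $\mathrm{dist}$. Ties are allowed and the triangle inequality is not needed. Let $k,L\ge2$ satisfy $kL\le n$. A *$(k,L)$-clustering* is a partition of $\mathcal X$ into $k$ groups of at least $L$ points each.

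The *spacing* of two groups is the least distance between a point of one and a point of the other. For a clustering $\mathcal C$, let $G_{\mathcal C}$ be the complete graph on its groups, weighted by spacing. Then $\text{MST-Sp}(\mathcal C)$ is the weight of a minimum spanning tree of $G_{\mathcal C}$. We write $OPT$ for its maximum over all $(k,L)$-clusterings.

As in [18], a *$(\beta,\gamma)$-approximation* returns a $(k,\lfloor\beta L\rfloor)$-clustering whose MST-Sp is at least $\gamma\cdot OPT$. Its *factor* is $1/\gamma$.

We write $\log$ for the base-2 logarithm and set $\lambda=\log n$. We assume that $n$ exceeds a sufficiently large absolute constant, since smaller instances can be solved exhaustively.

**Single-Linkage.** For $\tau>0$, join every two points at distance less than $\tau$. The connected components are the *$\tau$-blocks*. They form one level of the single-linkage hierarchy.

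Given a clustering $\mathcal C$, also join every two points of the same group. The resulting components are the *$\tau$-components* of $\mathcal C$, and $c_\tau(\mathcal C)$ is their number. Each is both a union of groups and a union of $\tau$-blocks.

By Kruskal's algorithm [9], a minimum spanning tree of $G_{\mathcal C}$ has exactly $c_\tau(\mathcal C)-1$ edges of weight at least $\tau$. Hence
$$\text{MST-Sp}(\mathcal C)=\int_0^\infty\big(c_\tau(\mathcal C)-1\big)\,d\tau. \tag{1}$$

## 3 Relating MST-Sp to a packing problem

Fix $\tau>0$ and regard each $\tau$-block $i$ as an *item* whose size $a_i$ is its number of points. For a set $S$ of items, let $a(S)=\sum_{i\in S}a_i$.

A *bundle* is a set $S$ of items with $a(S)\ge L$. Its *waste* is $\omega(S)=a(S)\bmod L$. A *packing* is a family of disjoint bundles whose total waste is at most
$$W:=n-kL.$$
A packing need not use every item.

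**Lemma 3.1.**

1. The $\tau$-components of a $(k,L)$-clustering form a packing.
2. Given a packing with $u$ bundles, $1\le u\le k$, we can build in polynomial time a $(k,L)$-clustering whose MST-Sp is at least $(u-1)\tau$.

*Proof.* A component $S$ made of $f$ groups has $a(S)\ge fL$, so $\omega(S)\le a(S)-fL$. Summing over the components proves the first part.

For the second part, let the bundles be $S_1,\dots,S_u$, and add all unused items to $S_1$. With $f=\sum_{j\ge2}\lfloor a(S_j)/L\rfloor$, we now have
$$a(S_1)=n-fL-\sum_{j\ge2}\omega(S_j)\ge(k-f)L.$$
Thus the numbers $\lfloor a(S_j)/L\rfloor$ are positive and add up to at least $k$. Choose integers $1\le f_j\le\lfloor a(S_j)/L\rfloor$ with sum $k$, and split the points of each $S_j$ into $f_j$ groups of size at least $L$. The resulting clustering has at least $u$ $\tau$-components, so its minimum spanning tree has at least $u-1$ edges of weight at least $\tau$. ∎

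## 4 Respecting the minimum size

In the next two subsections $\tau$ is fixed, and we are given an integer $q\ge2$ for which a packing with $q$ bundles exists. The goal is to find a large packing.

### 4.1 Packings with few bundles

Our first algorithm colors the items at random and takes one bundle from each color. Step 2 is a subset-sum computation. It takes polynomial time because the sizes add up to $n$.

> **Algorithm 1** `ColorPack`$(\tau,q)$
> 1. Let $r=\lfloor q/\ln(4L)\rfloor$, and stop if $r=0$. Give each item one of $r$ colors, uniformly and independently.
> 2. In each color class that contains a bundle, find one of minimum waste.
> 3. Sort these bundles by increasing waste. Return the longest prefix whose total waste is at most $W$.

The analysis rests on the following lemma. Given integer weights on the items, call a set *zero-sum* if it is non-empty and its weight is divisible by $L$.

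**Lemma 4.1.** Let $S_1,\dots,S_q$ be disjoint zero-sum sets. Color their items uniformly and independently with $r$ colors. The probability that the first color class contains no zero-sum set is at most $L(1-1/r)^q$.

*Proof.* The coloring divides $S_j$ into $r_j\le r$ non-empty parts. Condition on these partitions, but not on the colors of the parts. Independently for each $j$, some part of $S_j$ gets the first color with probability $r_j/r$, and that part is then uniformly distributed. Condition also on the set $I$ of indices for which this happens.

We claim that the conditional probability of failure is at most
$$L\prod_{j\in I}(1-1/r_j). \tag{2}$$
This is clear if $I$ is empty, or if $r_j=1$ for some $j\in I$. Otherwise, index the parts of $S_j$ by $\mathbb Z_{r_j}$. The first color class is described by a uniform element $s$ of $\Omega=\prod_{j\in I}\mathbb Z_{r_j}$.

Let $f_j(x)\in\mathbb Z_L$ be the total weight of parts $0,\dots,x-1$ of $S_j$. Since $S_j$ is zero-sum, $f_j(x+1)-f_j(x)$ is the weight of part $x$ for every $x\in\mathbb Z_{r_j}$, including the last. Put $f(s)=\sum_{j\in I}f_j(s_j)$.

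Let $A$ be the set of failing outcomes with a given value of $f$. Distinct $s,s'\in A$ cannot satisfy $s'-s\in\{0,1\}^I$. If they did, the parts $s_j$ with $s'_j\ne s_j$ would form a zero-sum set of the first color in outcome $s$.

Let $M_j$ be the $r_j\times r_j$ matrix with $1$ at the entries $(x,x)$, $-1$ at the entries $(x,x+1)$, and $0$ elsewhere. Each row sums to zero, so its rank is at most $r_j-1$. By the previous paragraph, the restriction of $\bigotimes_{j\in I}M_j$ to $A\times A$ is the identity. Hence $|A|\le\prod_{j\in I}(r_j-1)$. Summing over the $L$ values of $f$ gives (2).

Finally, averaging (2) over $I$ gives
$$L\prod_{j=1}^q\Big(1-\frac{r_j}r+\frac{r_j}r\Big(1-\frac1{r_j}\Big)\Big)=L(1-1/r)^q.\qquad∎$$

**Lemma 4.2.** If $r\ge1$, then with probability at least $1/2$ Algorithm 1 returns a packing with at least $r/2$ bundles.

*Proof.* Let $S_1,\dots,S_q$ be a packing. In each $S_j$, lower the sizes to non-negative integers $a'_i\le a_i$ so that the total decrease is $\omega(S_j)$. Ignore the items with $a'_i=0$ and the items outside the packing. We obtain $q$ disjoint zero-sum sets for the positive weights $a'$.

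Any zero-sum set $Z$ of the remaining items has $a(Z)\ge a'(Z)\ge L$ and $\omega(Z)\le a(Z)-a'(Z)$. Therefore any family of disjoint such sets is a packing.

By Lemma 4.1, a given color class contains no such set with probability at most $Le^{-q/r}\le1/4$. By Markov's inequality, with probability at least $1/2$, at least $r/2$ classes contain one. The minimum-waste bundles of these classes have total waste at most $W$, so the returned prefix has at least $r/2$ bundles. ∎

### 4.2 Packings with many bundles

Now suppose that $q\ge\lambda^{100}$. A uniformly random member $S$ of a packing with $q$ bundles satisfies
$$\Pr[i\in S]\le1/q\quad\text{for every item }i,\qquad \mathbb E\,\omega(S)\le W/q. \tag{3}$$

A distribution on bundles that satisfies (3) can be found in polynomial time. Number the items $1,\dots,m$. Take the acyclic graph with nodes $(i,s)$, for $0\le i\le m$ and $0\le s\le n$, and arcs from $(i-1,s)$ to $(i,s)$ and to $(i,s+a_i)$. Bundles correspond to paths from $(0,0)$ to the nodes $(m,s)$ with $s\ge L$. The conditions (3) are linear constraints on a unit flow, and a path decomposition of a feasible flow gives the distribution.

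Bundles drawn from this distribution overlap. We cannot simply delete the shared items, because deleting one item may change the waste arbitrarily. Two lemmas, both proved in Appendix A, let us remove the overlaps while keeping exact control of the sums.

The first says that a bundle can give up a small random part of its items if it may use the others twice. It assumes no independence.

**Lemma 4.3.** Let $S$ be a set of items, and let $X$ be a random subset of $S$ with $\Pr[i\in X]\le\lambda^{-10}$ for every $i\in S$. With probability at least $3/4$, there is a vector $z\in\{0,1,2\}^S$ that vanishes on $X$ and satisfies $\sum_{i\in S}a_iz(i)=a(S)$.

The second finds small sets with equal sums in all classes of a random coloring, even after many adversarial deletions.

**Lemma 4.4.** Let $\rho$ and $K$ be integers with $2\le\rho\le\lambda$ and $\lambda^{40}\le K\le n$, and put $h=\lceil24\rho\lambda/\log K\rceil$. Fix vectors $v_1,\dots,v_K\in\{0,\dots,n\}^\rho$, and choose $c_1,\dots,c_K\in\mathbb Z_\rho$ uniformly and independently. With probability at least $1/2$, every set of more than $K-K/(8\rho)$ indices contains non-empty sets $J_c$, one for each $c\in\mathbb Z_\rho$, such that

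- $|J_c|\le h$, and $c_j=c$ for all $j\in J_c$;
- the vector $\sum_{j\in J_c}v_j$ is the same for all $c$.

In Algorithm 2 we set $r=\lceil11\log\lambda\rceil$ and $\rho=2r$.

> **Algorithm 2** `RoundPack`$(\tau,q)$
> 1. Find a distribution satisfying (3), and stop if there is none. Draw $\lfloor\sqrt q/10\rfloor$ batches of $\lfloor\sqrt q\rfloor$ bundles $S_j$, all independently.
> 2. Let $X_j$ consist of the items of $S_j$ that lie in another bundle of its batch, or in at least $r$ other drawn bundles. Find a vector $z_j$ as in Lemma 4.3 for $S_j$ and $X_j$. Discard $j$ if there is none.
> 3. Give each surviving index $j$ exactly $z_j(i)$ copies of each item $i\in S_j$. Independently for each item, give its copies distinct labels from $\mathbb Z_\rho$, uniformly at random. Let $P_j$ be the set of items for which $j$ holds a copy labeled $0$.
> 4. Call a set $J$ of surviving indices *good* if $P_J=\bigcup_{j\in J}P_j$ is a bundle and $\omega(P_J)\le\sum_{j\in J}\omega(S_j)$. In each batch, repeatedly select a smallest good set of unused indices, until none is left.
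> 5. Return the selected bundles $P_J$ if their total waste is at most $W$.

An item that lies in more than $r$ drawn bundles gets no copies. Thus every item has at most $\rho$ copies, and Step 3 is well defined. At most one copy of an item is labeled $0$, so the sets $P_j$ are disjoint.

Step 2 is a subset-sum computation. Step 4 is a dynamic program over the pair $\big(a(P_J),\sum_{j\in J}\omega(S_j)\big)$. Both take polynomial time.

**Lemma 4.5.** If $q\ge\lambda^{100}$, then with probability at least $1/25$ Algorithm 2 returns a packing with
$$\Omega\!\left(\frac{q\log q}{\lambda\log^3\lambda}\right)$$
bundles.

*Proof.* Conditioned on $S_j$, each of its items lies in $X_j$ with probability at most
$$q^{-1/2}+\binom qr q^{-r}\le q^{-1/2}+1/r!\le\lambda^{-10}.$$
By Lemma 4.3, each index survives with probability at least $3/4$. Hence, with probability at least $1/2$, at least half of a given batch survives.

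Condition on an outcome of Steps 1 and 2 in which this happens, and let $K$ be the number of survivors in the batch. Then $\sqrt q/3\le K\le n$, so $K\ge\lambda^{40}$.

The vectors $z_j$ of this batch have disjoint supports. We may therefore generate the labels in two stages, without changing their distribution. First draw a labeling as in Step 3. Then, for each survivor $j$ of the batch, draw a uniform $c_j\in\mathbb Z_\rho$ and subtract it from the labels of all copies of all items in the support of $z_j$.

Condition on the first stage. Let $v_j(c)$ be the total size of the copies held by $j$ that receive label $c$ in that stage. Then
$$0\le v_j(c)\le n,\qquad \sum_c v_j(c)=a(S_j),\qquad a(P_j)=v_j(c_j).$$
With probability at least $1/2$, the conclusion of Lemma 4.4 holds for these vectors. In that case we call the batch *productive*.

Take sets $J_c$ as in that lemma, with common sum $g$, and let $J$ be their union. Then
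$$a(P_J)=\sum_c\sum_{j\in J_c}v_j(c)=\sum_c g(c)=\sum_{j\in J_0}\sum_c v_j(c)=\sum_{j\in J_0}a(S_j).$$
So $a(P_J)\ge L$ and $\omega(P_J)\le\sum_{j\in J_0}\omega(S_j)$, which shows that $J$ is good.

Consequently, while fewer than $K/(8\rho)$ indices of a productive batch have been used, Step 4 selects a set of at most $\rho h$ indices. The batch therefore yields at least
$$\frac K{8\rho^2h}=\Omega\!\left(\frac{\sqrt q\,\log q}{\rho^3\lambda}\right)$$
bundles.

Each batch is productive with probability at least $1/4$. By Markov's inequality, at least one eighth of the batches are productive with probability at least $1/7$.

The selected bundles have total waste at most $\sum_j\omega(S_j)$. This sum has expectation at most $W/10$, so it exceeds $W$ with probability at most $1/10$. Since $1/7-1/10>1/25$, the lemma follows. ∎

### 4.3 The MST-Sp criterion

The final algorithm tries every distance scale and every packing size.

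> **Algorithm 3** `ExactSize-MaxMST`$(\mathcal X,\mathrm{dist},k,L)$
> 1. Record an arbitrary $(k,L)$-clustering.
> 2. For every positive distance $\tau$ and every $q=2,\dots,k$:
>    - Look for a packing with two bundles, by dynamic programming over their two sizes.
>    - Run Algorithm 1 $n$ times. If $q\ge\lambda^{100}$, also run Algorithm 2 $n$ times.
>    - If a non-empty packing was found, take the largest one and truncate it to $q$ bundles if it has more. Record the clustering given by Lemma 3.1.
> 3. Return the recorded clustering with the largest MST-Sp.

**Theorem 4.6.** Algorithm 3 runs in polynomial time and always returns a $(k,L)$-clustering $\mathcal C$. With probability $1-2^{-\Omega(n)}$,
$$OPT\le O\big(\min\{\log n\,(\log\log n)^4,\ \log k\log L\}\big)\cdot\text{MST-Sp}(\mathcal C).$$

*Proof.* Only the inequality remains to be shown. Let $w_1\ge\dots\ge w_{k-1}$ be the weights of a minimum spanning tree of an optimal clustering.

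Consider $q$ with $w_{q-1}>0$, and let $\tau=w_{q-1}$. The optimal clustering has at least $q$ $\tau$-components. By Lemma 3.1, a packing with $q$ bundles exists for $\tau$.

The packing kept for $(\tau,q)$ thus has $u\ge2$ bundles, and so $u-1\ge u/2$. By Lemmas 4.2 and 4.5, with probability $1-2^{-\Omega(n)}$ we have $u-1\ge(q-1)/\alpha(q)$ for all such $q$, where
$$\alpha(q)=O(\log L)\ \text{ for all }q,\qquad \alpha(q)=O\!\left(\frac{\lambda\log^3\lambda}{\log q}\right)\ \text{ for }q\ge\lambda^{100}.$$
Lemma 3.1 now gives $\text{MST-Sp}(\mathcal C)\ge(q-1)w_{q-1}/\alpha(q)$. Therefore
$$OPT=\sum_{q=2}^kw_{q-1}\le\text{MST-Sp}(\mathcal C)\sum_{q=2}^k\frac{\alpha(q)}{q-1}.$$

The last sum is $O(\log k\log L)$. For the other bound, the terms with $q<\lambda^{100}$ contribute $O(\lambda\log\lambda)$. The remaining terms contribute $O(\lambda\log^4\lambda)$, because $\sum_{2\le q\le n}1/(q\log q)=O(\log\lambda)$. ∎

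The next theorem shows that the exponent of $\log n$ cannot be improved. Its proof is in Appendix B.

**Theorem 4.7.** The following hold even for distinct points on the real line with $n=kL$.

(i) Unless $P=NP$, there is no polynomial-time $(1,\gamma)$-approximation for MST-Sp for any constant $\gamma>0$.

(ii) Fix $\epsilon\in(0,1)$. Unless $NP\subseteq BPTIME(2^{\mathrm{polylog}})$, there is no randomized polynomial-time $(1,\gamma)$-approximation with $1/\gamma=(\log n)^{1-\epsilon}$ or with $1/\gamma=(\log k)^{1/\epsilon}$.

For Min-Sp, an arbitrarily small relaxation of the sizes allows the optimum to be matched [18]. Our last result, also proved in Appendix B, shows that MST-Sp behaves differently.

**Theorem 4.8.** There is an absolute constant $\epsilon_0>0$ with the following property. For every fixed $\beta\in(2/3,1]$, unless $P=NP$, MST-Sp has no polynomial-time $(\beta,1-\epsilon_0)$-approximation, even on the real line.

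## 5 Final Remarks

Under the assumption of Theorem 4.7(ii), the best factor for MST-Sp with exact minimum sizes is $(\log n)^{1\pm o(1)}$. The upper bound holds for arbitrary distances, and the lower bound already holds on a line.

Algorithm 2 is of asymptotic interest only, and we did not optimize its constants. The $O(\log k\log L)$ guarantee does not use it. That guarantee needs only single-linkage, random colorings and subset-sum computations.

We do not know whether the algorithms can be derandomized or whether the $\log\log n$ factors can be removed. Our results also do not determine the best factor for a given $\beta<1$.

## A Proofs of Section 4.2

### A.1 Proof of Lemma 4.3

We treat the missing items as an error. We repeatedly replace the error by a signed sum of independent copies of itself with the same total size, and absorb most of the replacement into $z$.

Let $\eta=\lambda^{-10}$, $t=\lceil\lambda^3\rceil$ and $R=\lceil\lambda\rceil+3$. We define random vectors $z^s,E^s\in\mathbb Z^S$ for $s=0,\dots,R$, starting from $z^0=\mathbf 1-\mathbf 1_X$ and $E^0=\mathbf 1_X$.

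In round $s$, draw $t$ vectors $E_1,\dots,E_t$, each with the unconditional distribution of $E^s$, independently of each other and of everything so far. If there are $\sigma_\ell\in\{-1,0,1\}$ with
$$a\cdot E^s=\sum_\ell\sigma_\ell\,(a\cdot E_\ell),$$
put $F=\sum_\ell\sigma_\ell E_\ell$. Otherwise the round *fails* and we put $F=0$. Then update each item $i$ as follows.

- If $z^s(i)=1$, set $z^{s+1}(i)=1+\operatorname{sign}F(i)$ and $E^{s+1}(i)=F(i)-\operatorname{sign}F(i)$.
- Otherwise, set $z^{s+1}(i)=z^s(i)$ and $E^{s+1}(i)=F(i)$.

Every $z^s$ lies in $\{0,1,2\}^S$ and vanishes on $X$. Until a round fails, $a\cdot(z^s+E^s)=a(S)$. It suffices to show that each of the events "some round fails" and "$E^R\ne0$" has probability at most $1/8$.

*Failures.* The entries of $E^s$ have absolute value at most $t^s$. So $a\cdot E^s,a\cdot E_1,\dots,a\cdot E_t$ are $t+1$ independent, identically distributed integers of absolute value at most $nt^R$.

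Suppose that $D$ of them are not $\{-1,0,1\}$-combinations of the other $t$. These $D$ integers have distinct subset sums, so $2^D\le2(t+1)nt^R+1$ and $D=O(\lambda\log\lambda)$. By symmetry, a round fails with probability $O(\lambda\log\lambda/t)$. Over all rounds, the probability is $O(\log\lambda/\lambda)\le1/8$.

*The final error.* Fix $i$, let $\Lambda=8t$, and define
$$\psi_s=\mathbb E\big[\Lambda^{|E^s(i)|}\,\mathbf 1\{E^s(i)\ne0\}\big].$$
We prove by induction that $\psi_s\le2^{-s}\Lambda\eta$. This holds for $s=0$.

In round $s$, let $Y=\sum_\ell|E_\ell(i)|$. Then $|F(i)|\le Y$, and $Y$ is independent of $z^s$. Since $t\psi_s\le1$,
$$\mathbb E\big[\Lambda^Y\mathbf 1\{Y>0\}\big]\le(1+\psi_s)^t-1\le2t\psi_s.$$
We can have $z^s(i)\ne1$ only if $i\in X$ or if $Y$ was positive in an earlier round. Hence
$$\Pr[z^s(i)\ne1]\le\eta+t\sum_{s'<s}\psi_{s'}\le17t^2\eta.$$
If $Y=0$, then $E^{s+1}(i)=0$. If $Y>0$ and $z^s(i)=1$, then $|E^{s+1}(i)|\le Y-1$. Therefore
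$$\psi_{s+1}\le\big(\Lambda^{-1}+17t^2\eta\big)\,2t\psi_s=\big(\tfrac14+34t^3\eta\big)\psi_s\le\psi_s/2.$$
This completes the induction. Since $|S|\le n$, we conclude that $\Pr[E^R\ne0]\le n2^{-R}\Lambda\eta\le1/8$. ∎

### A.2 Proof of Lemma 4.4

Let $V=[K]\times\mathbb Z_\rho$. Call $A\subseteq V$ *rich* if there are non-empty sets $J_c\subseteq[K]$, one for each $c$, of size at most $h$, with $J_c\times\{c\}\subseteq A$ and with all the sums $\sum_{j\in J_c}v_j$ equal. Otherwise call $A$ *poor*. Subsets of poor sets are poor.

Put $b=\lfloor K/2\rfloor$, $p=K^{-2/3}$ and $\kappa=K^{3/4}$, and note that $h\le\lambda^2$. A *$p$-random* subset contains each element independently with probability $p$.

**Step 1: if $B\subseteq[K]$ has $b$ elements, a $p$-random subset of $B\times\mathbb Z_\rho$ is rich with probability at least $1/2$.**

The set $B$ has at least $(b/h)^h\ge K^{7h/8}$ subsets of size $h$. Their vector sums take at most $(hn+1)^\rho<n^{3\rho}\le K^{h/8}$ values. So some family of more than $\kappa^h$ of them has a common sum.

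Choose a maximal set $Y_0$ that is contained in at least a $\kappa^{-|Y_0|}$ fraction of this family. More than one member contains $Y_0$, so $|Y_0|<h$. Keep only these members and delete $Y_0$ from each. We obtain a family $\mathcal F$ of non-empty sets with a common sum and a common size at most $h$. By maximality, every set $Y$ lies in at most a $\kappa^{-|Y|}$ fraction of $\mathcal F$.

Let $N$ count the members of $\mathcal F$ contained in a $p$-random subset of $B$. For independent uniform $J,J'\in\mathcal F$,
$$\frac{\mathbb E N^2}{(\mathbb EN)^2}=\mathbb E\,p^{-|J\cap J'|}\le\mathbb E\sum_{Y\subseteq J}(\kappa p)^{-|Y|}\le\big(1+K^{-1/12}\big)^h.$$
By Cauchy–Schwarz, $\Pr[N>0]\ge\exp(-hK^{-1/12})$. The $\rho$ sets $B\times\{c\}$ are sampled independently. So all of their samples contain a member of $\mathcal F$ with probability at least $\exp(-\rho hK^{-1/12})\ge\exp(-\lambda^{-1/3})\ge1/2$.

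**Step 2: the poor sets lie in few containers.** This step adapts [7].

Let $V_p$ be a $p$-random subset of $V$. Put $\delta=1/(4p\rho b)$ and $\varphi(T)=\Pr[T\cup V_p\text{ is poor}]$. For a poor set $T$, define
$$C(T)=\{x\in V\setminus T:\ \varphi(T\cup\{x\})\ge(1-\delta)\varphi(T)\}.$$

Given a poor set $A$, choose a maximal $T\subseteq A$ with $\varphi(T)\le(1-\delta)^{|T|}$. Such a set exists because the empty set qualifies. Maximality gives $A\subseteq T\cup C(T)$. Since $T$ is poor, $\varphi(T)\ge(1-p)^{\rho K}\ge e^{-2p\rho K}$. Thus
$$|T|\le2p\rho K/\delta\le m:=4\rho^2K^{2/3}.$$

We claim that, for every poor $T$, fewer than $b$ indices $j$ satisfy $\{j\}\times\mathbb Z_\rho\subseteq C(T)$. Suppose instead that $B$ is a set of $b$ such indices. Let $Q$ be distributed as $V_p$ conditioned on $T\cup V_p$ being poor. For $x\in C(T)$,
$$\Pr[x\in Q]=p\,\varphi(T\cup\{x\})/\varphi(T)\ge(1-\delta)p.$$

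Because subsets of poor sets are poor, the probability that $x\in Q$ is at most $p$ given any information about the other elements. By exposing the elements one at a time, we can therefore couple $Q$ with a $p$-random set $Q'\supseteq Q$. The two sets differ on $B\times\mathbb Z_\rho$ with probability at most $\delta p\rho b=1/4$. But $Q$ is always poor, while $Q'\cap(B\times\mathbb Z_\rho)$ is rich with probability at least $1/2$ by Step 1. This contradiction proves the claim.

**Step 3: the random coloring is far from every container.**

Fix a poor $T$ with $|T|\le m$. By the claim, the number of indices $j$ with $(j,c_j)\notin C(T)$ has mean at least $K/(2\rho)$. By the Chernoff bound, it is less than $K/(4\rho)$ with probability at most $e^{-K/(16\rho)}$.

There are at most $(\rho K+1)^m=e^{o(K/\rho)}$ choices of $T$. So, with probability at least $1/2$, this number is at least $K/(4\rho)$ for all of them.

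In that event, let $I$ be a set of indices for which $A=\{(j,c_j):j\in I\}$ is poor. By Step 2, $A\subseteq T\cup C(T)$ for one of these sets $T$. Hence
$$K-|I|\ge K/(4\rho)-m\ge K/(8\rho).$$
Every set of more than $K-K/(8\rho)$ indices thus gives a rich set, which is the required conclusion. ∎

## B Proofs of Section 4.3

We write $\operatorname{ind}(G)$ for the independence number of a graph $G$. Both proofs use the following way of placing a hierarchy on a line.

**Proposition B.1.** Let $\mathcal P_0,\dots,\mathcal P_T$ be partitions of $n$ points, each refining the previous one, and let $\mu_0,\dots,\mu_T>0$. For a clustering $\mathcal C$, let $N_t(\mathcal C)$ be the number of components obtained by joining points that share a group of $\mathcal C$ or a block of $\mathcal P_t$. The points can be given distinct positions on the line so that every clustering $\mathcal C$ satisfies
$$0\le\text{MST-Sp}(\mathcal C)-\sum_t\mu_t\big(N_t(\mathcal C)-1\big)<1.$$

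*Proof.* Order the points so that every block is an interval. Let the gap between two consecutive points be $1/n$ plus the sum of $\mu_t$ over the partitions $\mathcal P_t$ that separate them.

For $\tau\le1/n$ the $\tau$-blocks are single points. As $\tau$ grows, they form $\mathcal P_T,\dots,\mathcal P_0$ on consecutive intervals of lengths $\mu_T,\dots,\mu_0$, and after that a single block. Now apply (1). If $\mathcal C$ has $k$ groups, the first interval contributes $(k-1)/n<1$. ∎

We call the components counted by $N_t$ the *level-$t$ components*.

### B.1 Proof of Theorem 4.7

The next lemma encodes several graphs in one instance. The graph $G_t$ controls the components that contain about $t$ vertices.

**Lemma B.2.** Let $D$ be a positive integer and $H$ a power of two. For each $t\in\{1,2,4,\dots,H\}$, let $G_t$ be a graph of maximum degree at most $D/t$, all on the same $\nu\ge2$ vertices. We can build, in time polynomial in its size, an instance on the line with
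$$n=kL,\qquad\log n=O\big(D\log(2H)\log\nu\big),\qquad\log k=O(\log(\nu H)),$$
that has the following properties.

1. $OPT\ge|I|$ for every set $I$ that is independent in all the graphs $G_t$.
2. $OPT\le1+\nu/H+\sum_t2\operatorname{ind}(G_t)/t$.

*Proof.* Choose a prime $p$ with $\nu^2<p<2\nu^2$. We use integer vectors with $d=2D\log(2H)$ coordinates, of which $2D$ are reserved for each $t$. Edges of different graphs count as different objects.

Give the edges $e$ of $G_t$ distinct labels $x_e\in\{1,\dots,p-1\}$. In the coordinates reserved for $t$, the vector $\phi(e)$ has the entries $x_e^\ell\bmod p$, for $0\le\ell<2D$. Its other entries are zero. For a vertex $v$, let $\phi(v)=-\sum_{e\ni v}\phi(e)$, where the sum ranges over the edges of all the graphs. Add one *extra* object, whose vector makes the total of all vectors zero.

Let $B=\nu^2p$ and $L=B^d$. An object with vector $y$ becomes a block of points whose size is the integer in $[L,2L)$ congruent to $\sum_{\ell=0}^{d-1}y_\ell B^\ell$ modulo $L$. The total number $n$ of points is a multiple of $L$, and we set $k=n/L$. Since $k$ is less than twice the number of objects, the stated size bounds hold. Apply Proposition B.1 to this single partition, with $\mu_0=1$.

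For the first property, take each $v\in I$ together with all its edges, and put the remaining objects in one further set. These $|I|+1$ sets are disjoint, and their sizes are positive multiples of $L$. Splitting them into groups of size $L$ gives $OPT\ge|I|$.

For the second property, consider any $(k,L)$-clustering. All its groups have exactly $L$ points. Let $Z$ be a level-$0$ component, viewed as a set of objects, that does not contain the extra object. Its size is divisible by $L$, and the entries of its vector sum are smaller than $B$ in absolute value. That sum must be zero, since its first non-zero entry would be divisible by $B$.

Let $U$ be the set of vertices in $Z$. The first coordinate reserved for $t$ shows that $Z$ contains exactly $\sum_{v\in U}\deg_{G_t}(v)$ edges of $G_t$. In particular $U\ne\emptyset$, since otherwise $Z$ would be empty.

Suppose that $|U|\le t$. Then at most $D$ edges of $G_t$ touch $U$, and at most $D$ lie in $Z$. So the relation
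$$\sum_{e\in G_t}\big(\mathbf 1\{e\in Z\}-|e\cap U|\big)\phi(e)=0$$
has at most $2D$ non-zero coefficients, each between $-2$ and $1$. By the Vandermonde determinant, any $2D$ or fewer of these vectors are linearly independent modulo $p$. Hence all coefficients vanish. This means that $U$ is independent in $G_t$ and that $Z$ contains every edge of $G_t$ touching $U$.

It follows that the vertices of all such components with $|U|\le t$ together form an independent set of $G_t$. Thus at most $2\operatorname{ind}(G_t)/t$ of them have $t/2<|U|\le t$. At most $\nu/H$ components have $|U|>H$. This bounds $N_0-1$, and Proposition B.1 gives the second property. ∎

*Proof of Theorem 4.7(i).* For every constant $c$ there is a $\Delta$ such that it is NP-hard to approximate $\operatorname{ind}(G)$ within a factor $c$ on graphs of maximum degree $\Delta$ [3].

Given such a graph on $\nu$ vertices, let $H$ be the least power of two larger than $\Delta$. Apply Lemma B.2 with $D=H\Delta$ and $G_t=G$ for every $t$. The instance has polynomial size. Since $\nu/H\le\operatorname{ind}(G)$,
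$$\operatorname{ind}(G)\le OPT\le6\operatorname{ind}(G).$$
A $(1,\gamma)$-approximation would therefore approximate $\operatorname{ind}(G)$ within $6/\gamma$ for every fixed $\Delta$. ∎

For part (ii) we use the existence of PCPs with arbitrarily small amortized free-bit complexity.

**Theorem B.3** ([13]; see also [14]). For every $\delta>0$ there are constants $d$, $F$ and $\sigma\in(0,1)$, with $F\le\sigma^{-\delta}$, and a polynomial-time map from SAT formulas to lists of Boolean constraints with the following properties. Each constraint has at most $d$ variables and at most $F$ satisfying assignments. If the formula is satisfiable, some assignment satisfies all the constraints. Otherwise, no assignment satisfies more than a $\sigma$ fraction of them.

*Proof of Theorem 4.7(ii).* Fix $\delta>0$ so small that both $(1+4\delta)(1-\epsilon)$ and $2\delta/\epsilon$ are at most $1-2\delta$. Apply Theorem B.3 to a formula of sufficiently large size $s$, obtaining $m$ constraints. By repeating the list, we may assume that $m\ge1/\sigma$.

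Let $u$ be the least integer with $g:=\sigma^{-u}\ge(\log s)^{1/\delta}$. Then $g$ is polylogarithmic in $s$ and $u=O(\log g)$. Put $q=m^u\ge g$.

*The graphs.* A vertex is a $u$-tuple of constraints together with an assignment to their variables that satisfies them. The number of vertices is $\nu\le F^uq\le g^\delta q$. If $\nu<q$ the formula is unsatisfiable, so assume that $\nu\ge q$.

Let $H$ be the power of two in $[g,2g)$. Let $N$ be the largest of $\nu$, $H$ and the number of variables, so that $\log N=O(u\log s)=O(g^\delta\log g)$. For $t\in\{1,2,4,\dots,H\}$, put
$$\theta_t=\frac t{H\,d\,u\,g^\delta},\qquad\Delta_t=\Big\lceil\frac{5\ln N}{\theta_t}\Big\rceil.$$

For each variable $x$, let $\nu_x$ be the number of vertices that assign it a value. Split these vertices into two sides according to that value, and pad each side to size $\nu_x$ with dummies. Draw $\Delta_t$ independent uniform perfect matchings between the sides. Put in $G_t$ those of their edges that have no dummy endpoint.

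The maximum degree of $G_t$ is at most $du\Delta_t\le D/t$, for an integer $D=O(u^2g^{1+\delta}\log N)$. Lemma B.2 gives an instance with
$$\log n\le g^{1+4\delta},\qquad\log k\le g^{2\delta}. \tag{4}$$
In particular, its size is quasi-polynomial in $s$.

*Satisfiable formulas.* The $q$ vertices that agree with a satisfying assignment are independent in every $G_t$. Hence $OPT\ge q$.

*Unsatisfiable formulas.* Fix $t$ and a variable $x$ with $\nu_x>0$, and let $y=\lceil\theta_t\nu_x\rceil$. Two given sets of size $y$ on opposite sides have no edge between them with probability at most
$$(1-y/\nu_x)^{y\Delta_t}\le e^{-\theta_ty\Delta_t}\le N^{-5y}.$$
There are at most $N^{2y}$ such pairs of sets, and at most $N^2$ choices of $(t,x)$. So, with probability at least $1-1/N$, every such pair is joined by an edge. Assume that this holds.

Let $I$ be independent in $G_t$. For every $x$ with $\nu_x>0$, one of the two sides contains fewer than $\theta_t\nu_x$ vertices of $I$. Delete these vertices. In total we delete at most $\theta_t\,du\,\nu\le tq/g$ of them. The remaining vertices agree with a single assignment, so there are at most $\sigma^uq=q/g$ of them. Thus $\operatorname{ind}(G_t)\le2tq/g$, and Lemma B.2 gives
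$$OPT\le1+g^{\delta-1}q+4\log(2H)\,q/g<q/g^{1-2\delta}.$$

By (4) and the choice of $\delta$, both $(\log n)^{1-\epsilon}$ and $(\log k)^{1/\epsilon}$ are at most $g^{1-2\delta}$. An algorithm with either factor would distinguish the two cases, and so decide SAT in randomized quasi-polynomial time. ∎

### B.2 Proof of Theorem 4.8

There is a constant $\zeta\in(0,1)$ such that, given a cubic graph $G$ on $\nu$ vertices and a number $q\le\nu$, it is NP-hard to distinguish $\operatorname{ind}(G)\ge q$ from $\operatorname{ind}(G)\le q-\zeta\nu$ [8]. Let $H=\lceil12/\zeta\rceil$ and $M=\lceil2880/\zeta\rceil$. Let $L$ be a fixed multiple of $3$ with $\lfloor\beta L\rfloor>2L/3$.

*The instance.* Assign to the edges vectors $\phi(e)\in\{0,1\}^T$ such that the sum modulo $2$ of any non-empty set of at most $3H$ of them has at least $T/4$ ones. They can be chosen greedily. Each choice excludes at most $(3\nu)^{3H}e^{-T/8}2^T$ vectors, so $T=O(\log\nu)$ suffices and exhaustive search takes polynomial time.

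The *objects* are the vertices, the edges and one extra object. There are at most $3\nu$ of them. Each object consists of *small pieces* with $L/3$ points or *large pieces* with $2L/3$ points. For each stage $t=1,\dots,T$:

- a vertex $v$ has $M^t\sum_{e\ni v}\phi(e)_t$ small pieces;
- an edge $e$ has $M^t\phi(e)_t$ large pieces;
- the extra object has $M^t\sum_e\phi(e)_t$ large pieces.

Stage $t$ thus has $p_tM^t$ pieces of each kind, where $p_t=2\sum_e\phi(e)_t\le3\nu$. Let $\bar p$ be the average of the $p_t$. Set $k=\sum_tp_tM^t$, so that $n=kL$ is polynomial in $\nu$.

Let $\mathcal P_0$ be the partition into objects. For $t\ge1$, the blocks of $\mathcal P_t$ are the pieces of stages at most $t$ and, for each object that has later pieces, the union of those pieces. Apply Proposition B.1 with $\mu_0=1/48$ and $\mu_t=1/(TM^t)$.

*Case 1: $\operatorname{ind}(G)\ge q$.* Take each vertex of a maximum independent set together with its three edges, and put the remaining objects in one further set. At every stage, each of these sets has equally many small and large pieces. Pair them within each set and stage to form groups of size $L$. Then $N_0\ge q+1$ and $N_t\ge p_tM^t$, so
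$$OPT\ge q/48+\bar p-1.$$

*Case 2: $\operatorname{ind}(G)\le q-\zeta\nu$.* Consider any $(k,\lfloor\beta L\rfloor)$-clustering and a stage $t$. At most $3\nu+\sum_{s<t}2p_sM^s\le15\nu M^{t-1}$ blocks of $\mathcal P_t$ are not pieces of stage $t$.

A level-$t$ component made only of pieces of stage $t$ has more than $2L/3$ points. It therefore has at least two pieces and at least $L$ points. Suppose that a level-$0$ component $Z$ has $x_{Z,t}$ small and $y_{Z,t}$ large pieces of stage $t$. The number of such level-$t$ components inside $Z$ is at most
$$\min\Big\{\frac{x_{Z,t}+y_{Z,t}}2,\ \frac{x_{Z,t}+2y_{Z,t}}3\Big\}=\frac{x_{Z,t}+y_{Z,t}}2-\frac{(x_{Z,t}-y_{Z,t})^+}6.$$
The differences $x_{Z,t}-y_{Z,t}$ add up to zero over all $Z$. Hence
$$N_t\le15\nu M^{t-1}+p_tM^t-\frac1{12}\sum_Z|x_{Z,t}-y_{Z,t}|. \tag{5}$$

Now consider the $N_0-1$ level-$0$ components that do not contain the extra object. At most $3\nu/H$ of them have more than $H$ objects. For any other component $Z$, with vertex set $U$,
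$$x_{Z,t}-y_{Z,t}=M^t\sum_ed_e\,\phi(e)_t,\qquad\text{where }d_e=|e\cap U|-\mathbf 1\{e\in Z\},$$
and at most $3H$ of the $d_e$ are non-zero.

If all $d_e$ vanish, then $Z$ is a non-empty independent set together with all its edges. The vertices of all such components form an independent set, so there are at most $\operatorname{ind}(G)$ of these components.

Otherwise, divide the $d_e$ by their greatest common divisor and reduce modulo $2$. The choice of $\phi$ shows that $|x_{Z,t}-y_{Z,t}|\ge M^t$ for at least $T/4$ stages. So $Z$ lowers the bound that (5) gives for $\sum_{t\ge1}\mu_tN_t$ by at least $1/48$. This cancels its contribution $\mu_0$ at level $0$.

By Proposition B.1, the MST-Sp of the clustering is therefore at most
$$1+\bar p+\frac{15\nu}M+\frac{\operatorname{ind}(G)+3\nu/H}{48}\le\frac q{48}+\bar p+1-\frac{\zeta\nu}{96}.$$

Since $q/48+\bar p\le4\nu$, a $(\beta,1-\zeta/500)$-approximation distinguishes the two cases for all large $\nu$. This proves the theorem with $\epsilon_0=\zeta/500$. ∎
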